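\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{algorithm,algpseudocode,enumitem,array,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbbm 1}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{What quantum principal component analysis gains\\ by skipping eigenvector recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan, Minervini, Wilde and Liu proposed to treat quantum principal component analysis (PCA) as a measurement problem: one applies to a new input an effect of prescribed trace that retains as much variance as possible, and never computes an eigenvector. We ask which such measurement is best when the covariance state on $\C^d$ is supplied as $n$ copies, and how much is gained by not recovering eigenvectors. We show that a single measurement is exactly optimal for every spectrum and every trace budget or retained-variance level. It records the row in which the test input adds a box to the Young diagram of the copies, and it meets either target exactly with no calibration samples.

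For $2\le k\le K\le d/2$, coming within $\epsilon$ of the top-$k$ variance with trace at most $K$ takes
\[
\Theta\!\left(\frac{k^2d}{\epsilon\,\min\{K,\;K-k+\epsilon d\}}\right)
\]
copies. If the copies must be measured first, the first entry of the minimum becomes $k$. Skipping recovery therefore saves a factor $\Theta(K/k)$ in the worst case. This is a constant when $K=k$, and it removes the dimension altogether when $K\ge2k$ is a fixed fraction of $d$. At a fixed gapped spectrum we determine the sharp $1/n$ loss in both models. Both families of lower bounds come from one inequality that limits how sharp a finite-copy filter can be.
\end{abstract}

\tableofcontents

\section{Introduction}

Many uses of principal component analysis need only one number for each new input, namely its weight in the leading subspace of the training covariance. Anomaly detection on quantum data is an example~\cite{LR18}. Yuan, Minervini, Wilde and Liu~\cite{YMWL} built a quantum PCA framework on this observation. For a normalized covariance $\rho$ on $\C^d$ with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$, they start from Ky Fan's principle
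\[
\max\{\Tr(\rho M):\ 0\preceq M\preceq\I,\ \Tr M=k\}=\alpha_1+\dots+\alpha_k
\]
and read the feasible set, the Fantope, as a set of measurement effects. The objective is the probability of accepting an input drawn from $\rho$. The constraint fixes the probability $\Tr(M)/d$ of accepting a uniformly random input. They smooth the optimizer into a Fermi--Dirac filter, implement it by consuming fresh training states, and calibrate a threshold from repeated shots.

This raises a question about the premise of the framework. \emph{Does a measurement that avoids eigenvectors need fewer training states than one that recovers them, and if so, by how much?} Counting shots does not answer it, because each shot consumes many states. The familiar dimension-free cost of density matrix exponentiation~\cite{LMR14} does not answer it either, because a small error on each of $d$ modes can be a large error in the trace. We therefore optimize over all measurements on $n$ copies of $\rho$ and one test input, and compare with all protocols that measure the copies first.

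The unrestricted problem has an exact solution (Theorem~\ref{thm:opt}). Perform weak Schur sampling on the copies, perform it again with the test input included, and accept if the new box appears in a sufficiently high row. The thresholds are explicit ratios of dimensions of representations. One set of thresholds gives trace exactly $K$ for every $\rho$, and another gives retained variance exactly $\vartheta$ for every $\rho$. Each rule is optimal under its constraint for all spectra at once.

We then measure the gain. For trace one there is none: the optimum is attained by estimating the top eigenvector and projecting onto it (Corollary~\ref{cor:one}). For trace $k\le d/2$, both models need $\Theta(kd/\epsilon+k^2/\epsilon^2)$ copies in the worst case. The models separate when the filter may use a trace $K$ larger than the rank $k$ it competes with, and the ratio of their copy complexities is $\Theta(K/k)$ (Theorem~\ref{thm:complexity}). They also separate on individual spectra at $K=k$. If $\alpha_k>\alpha_{k+1}$, the smallest losses of variance are asymptotically
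\[
\frac1n\sum_{i\le k<j}\frac{\alpha_k}{\alpha_i-\alpha_j}\quad\text{without recovery},
\qquad
\frac1n\sum_{i\le k<j}\frac{\alpha_i}{\alpha_i-\alpha_j}\quad\text{with recovery}
\]
(Theorem~\ref{thm:sharp}). Their ratio can be arbitrarily close to $k$.

Sec.~\ref{sec:model} defines the two models. Sec.~\ref{sec:soft} proves the inequality behind the lower bounds. Sec.~\ref{sec:main} constructs the optimal measurement and determines its cost. Sec.~\ref{sec:comparison} compares with earlier work, and Sec.~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:rows} proves an auxiliary estimate, and Appendix~\ref{app:data} transfers the worst-case lower bound to the data-loading states of~\cite{YMWL}.

\section{Finite-Copy PCA as Measurement Optimization}
\label{sec:model}

Throughout, $d\ge2$ and $\rho=\sum_i\alpha_i\ketbra{u_i}$ is a state on $\C^d$ with $\alpha_1\ge\dots\ge\alpha_d$. For a covariance operator $C$, one takes $\rho=C/\Tr C$, which is the covariance probe prepared in~\cite[Sec.~4.4]{YMWL}. For any sequence we write $a_{\le m}=\sum_{i\le m}a_i$ and $a_{>m}=\sum_{i>m}a_i$.

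\begin{definition}[Scorers]
An $n$-copy \emph{scorer} is an operator $0\preceq E\preceq\I$ on $(\C^d)^{\otimes n}\otimes\C^d$. It accepts a test state $\sigma$ with probability $\Tr[(\rho^{\otimes n}\otimes\sigma)E]=\Tr[\sigma M_E(\rho)]$, where
\begin{equation}
M_E(\rho)\coloneqq\Tr_{1,\dots,n}\bigl[(\rho^{\otimes n}\otimes\I)E\bigr]
\end{equation}
is its \emph{filter}. It is a \emph{recovery scorer} if $E=\int N(dy)\otimes M_y$ for a POVM $N$ on the copies and effects $0\preceq M_y\preceq\I$ on the test input.
\end{definition}

Recovery scorers include every protocol that estimates eigenvectors, by an arbitrarily entangled measurement, and then applies a hard or soft filter built from the estimate.

\begin{definition}[Copy complexity]
For integers $1\le k\le K\le d$ and $\epsilon>0$, let $n_{\rm joint}(d,k,K,\epsilon)$ be the least $n$ for which some scorer satisfies
\begin{equation}
\label{eq:task}
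\Tr M_E(\rho)\le K,\qquad \Tr[\rho M_E(\rho)]\ge\alpha_{\le k}-\epsilon
\qquad\text{for every state }\rho .
\end{equation}
Let $n_{\rm rec}(d,k,K,\epsilon)$ be the same quantity for recovery scorers.
\end{definition}

A scorer that guesses the eigenbasis can be perfect at one state. We therefore compare scorers by their averages over eigenbases. With $\rho_U=U\rho U^\dagger$ and $U$ Haar distributed, put
\begin{equation}
t_E(\alpha)\coloneqq\int\Tr M_E(\rho_U)\,dU,\qquad
v_E(\alpha)\coloneqq\int\Tr[\rho_UM_E(\rho_U)]\,dU .
\end{equation}
We call $\alpha_{\le k}-v_E(\alpha)$ the \emph{loss}.

\begin{proposition}[Reduction to occupation numbers]
\label{prop:twirl}
Let $\bar E$ be the average of $E$ under conjugation by the unitaries $U^{\otimes(n+1)}$ and by permutations of the $n$ copies. Then $\bar E$ is a scorer, and it is a recovery scorer if $E$ is. Moreover,
\begin{equation}
M_{\bar E}(\rho)=\sum_im_i\ketbra{u_i},\qquad \sum_im_i=t_E(\alpha),\qquad\sum_i\alpha_im_i=v_E(\alpha),
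\end{equation}
where $m_i\in[0,1]$, and $m_i=m_j$ whenever $\alpha_i=\alpha_j$. If $t_E(\alpha)\le K$, then for every $\mu\ge0$,
\begin{equation}
\label{eq:dual}
\sum_{i\le k}(\alpha_i-\mu)(1-m_i)+\sum_{j>k}(\mu-\alpha_j)m_j\le\alpha_{\le k}-v_E(\alpha)+\mu(K-k).
\end{equation}
\end{proposition}

\begin{proof}
Averaging preserves $0\preceq E\preceq\I$. For a recovery scorer, append the unitary and the permutation to the outcome $y$. We have $M_{\bar E}(\rho)=\int U^\dagger M_E(\rho_U)U\,dU$, which gives both sums. This operator commutes with every unitary that commutes with $\rho$, so it is a scalar on each eigenspace of $\rho$. Finally, the left side of Eq.~\eqref{eq:dual} equals $\alpha_{\le k}-v_E(\alpha)+\mu(t_E(\alpha)-k)$.
\end{proof}

We call $m_1,\dots,m_d$ the \emph{occupations} of $E$ at $\alpha$.

\section{Softness of Finite-Copy Filters}
\label{sec:soft}

In~\cite{YMWL} the occupations are made fractional by an entropy penalty. With finitely many copies they are forced to be fractional, by an amount that accumulates over all the other modes. The proof below is a Cauchy--Schwarz argument of the kind used for the right-logarithmic-derivative bound~\cite{YL73} and for quantitative Wigner--Araki--Yanase theorems~\cite{Ozawa02}.

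\begin{theorem}[Softness inequality]
\label{thm:soft}
The occupations of every $n$-copy scorer satisfy, for every $\alpha$ and every $i$,
\begin{equation}
\label{eq:soft}
\sum_{j:\,\alpha_j\ne\alpha_i}\alpha_j\left(\frac{m_i-m_j}{\alpha_i-\alpha_j}\right)^2\le n\,m_i(1-m_i).
\end{equation}
The occupations of every recovery scorer satisfy the stronger inequality
\begin{equation}
\label{eq:softrec}
\sum_{j:\,\alpha_j\ne\alpha_i}\max\{\alpha_i,\alpha_j\}\left(\frac{m_i-m_j}{\alpha_i-\alpha_j}\right)^2\le n\,m_i(1-m_i).
\end{equation}
\end{theorem}

\begin{proof}
Write $\bar E=\sum_{a,b}E_{ab}\otimes\ket{u_a}\!\bra{u_b}$ and $\langle X\rangle=\Tr(\rho^{\otimes n}X)$, so that $m_i=\langle E_{ii}\rangle$. Fix $j$ with $\alpha_j\ne\alpha_i$. Put $e=\ket{u_i}\!\bra{u_j}$ and
\[
J=\sum_{t=1}^n\I^{\otimes(t-1)}\otimes e\otimes\I^{\otimes(n-t)},\qquad
B=\sum_{t=1}^n\rho^{\otimes(t-1)}\otimes e\otimes\rho^{\otimes(n-t)} .
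\]
Since $\bar E$ commutes with all $U^{\otimes(n+1)}$, it commutes with the complexified generator $J\otimes\I+\I\otimes e$. The $(i,j)$ block of this relation reads
\[
E_{ii}-E_{jj}=JE_{ij}-E_{ij}J .
\]
We have $\rho^{\otimes n}J=\alpha_iB$ and $J\rho^{\otimes n}=\alpha_jB$. Hence, with $g_j=\Tr(BE_{ij})$,
\begin{equation}
\label{eq:g}
\langle JE_{ij}\rangle=\alpha_ig_j,\qquad\langle E_{ij}J\rangle=\alpha_jg_j,\qquad g_j=\frac{m_i-m_j}{\alpha_i-\alpha_j}.
\end{equation}
Because $\Tr(\rho e)=0$, we also have $\langle J^\dagger J\rangle=n\alpha_j$ and $\langle JJ^\dagger\rangle=n\alpha_i$. Applying $|\langle XY\rangle|^2\le\langle XX^\dagger\rangle\langle Y^\dagger Y\rangle$ to Eq.~\eqref{eq:g} gives
\begin{equation}
\label{eq:cs}
\alpha_jg_j^2\le n\langle E_{ij}E_{ij}^\dagger\rangle,\qquad
\alpha_ig_j^2\le n\langle E_{ij}^\dagger E_{ij}\rangle .
\end{equation}
Each of these is trivial if the eigenvalue on its left side vanishes.

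The $(i,i)$ block of $\bar E^2\preceq\bar E$ is $\sum_jE_{ij}E_{ij}^\dagger\preceq E_{ii}$, and $\langle E_{ii}^2\rangle\ge m_i^2$. Therefore $\sum_{j\ne i}\langle E_{ij}E_{ij}^\dagger\rangle\le m_i-m_i^2$. Summing the first inequality of Eq.~\eqref{eq:cs} proves Eq.~\eqref{eq:soft}.

Now let $\bar E=\int N(dy)\otimes M_y$, and put $G_{ij}=\int|\bra{u_i}M_y\ket{u_j}|^2N(dy)$. The map $f\mapsto\int f\,dN$ is unital and completely positive on a commutative algebra. By the Kadison--Schwarz inequality, both $E_{ij}E_{ij}^\dagger$ and $E_{ij}^\dagger E_{ij}$ are at most $G_{ij}$. Thus $\max\{\alpha_i,\alpha_j\}g_j^2\le n\langle G_{ij}\rangle$. From $M_y^2\preceq M_y$ we get $\sum_jG_{ij}\preceq E_{ii}$, and $\langle G_{ii}\rangle\ge m_i^2$. Summing over $j$ proves Eq.~\eqref{eq:softrec}.
\end{proof}

\begin{remark}
Let $\rho$ be pure and let $E$ project onto the symmetric subspace of all $n+1$ registers. Then $m_1=1$ and $m_i=1/(n+1)$ for $i>1$, and Eq.~\eqref{eq:soft} is an equality for every $i$. This filter is within $1/(n+1)$ of the PCA projector in operator norm, but its trace is $1+(d-1)/(n+1)$.
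\end{remark}

\section{Optimal Measurement for Finite-Copy PCA}
\label{sec:main}

We first recall the required representation theory and construct the optimal scorers. We then introduce a recovery scorer for comparison and show that Theorem~\ref{thm:soft} gives the correct cost in both models.

\subsection{Schur--Weyl representation}

All partitions have at most $d$ rows. Schur--Weyl duality gives $(\C^d)^{\otimes n}=\bigoplus_{\lambda\vdash n}\mathcal S_\lambda\otimes\mathcal Q_\lambda$, where $\mathcal S_\lambda$ and $\mathcal Q_\lambda$ are irreducible representations of $S_n$ and $U(d)$, of dimensions $f_\lambda$ and $q_\lambda$. Measuring $\lambda$ is called weak Schur sampling. On $\rho^{\otimes n}$ its outcome has probability $f_\lambda s_\lambda(\alpha)$, where $s_\lambda$ is the Schur polynomial. We put $\Phi_\lambda=s_\lambda(\alpha)/q_\lambda$ and use Sra's theorem~\cite{Sra16}, conjectured in~\cite{CGS11}: for $\alpha\ge0$ and partitions of equal size,
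\begin{equation}
\label{eq:sra}
\lambda_{\le m}\ge\tilde\lambda_{\le m}\ \text{ for all }m
\qquad\Longrightarrow\qquad\Phi_\lambda\ge\Phi_{\tilde\lambda}.
\end{equation}

By Pieri's rule,
\begin{equation}
\label{eq:pieri}
(\C^d)^{\otimes n}\otimes\C^d=\bigoplus_{\lambda\vdash n}\ \bigoplus_i\ \mathcal S_\lambda\otimes\mathcal Q_{\lambda+e_i},
\end{equation}
where $i$ runs over the rows for which $\lambda+e_i$ is a partition. Let $\Pi_{\lambda,i}$ project onto a summand. These projectors are measured by weak Schur sampling on the copies, with outcome $\lambda$, followed by weak Schur sampling on all $n+1$ registers, with outcome $\nu=\lambda+e_i$.

With $x_j=\lambda_j-j+1$, define
\begin{equation}
\label{eq:weights}
w_i(\lambda)\coloneqq\frac{q_{\lambda+e_i}}{q_\lambda}=\prod_{j\ne i}\left(1+\frac1{x_i-x_j}\right),
\qquad
r_i(\nu)\coloneqq\frac{f_{\nu-e_i}}{f_\nu}.
\end{equation}
A weight is zero if the shape in its numerator is not a partition, and such rows are omitted from all sums. The product follows from Weyl's dimension formula. The $r_i$ are Kerov's co-transition probabilities~\cite{Kerov00}. The Pieri and branching rules give $\sum_iw_i=d$ and $\sum_ir_i=1$. The hook-content formula $q_\lambda=\frac{f_\lambda}{n!}\prod_{(a,b)\in\lambda}(d+b-a)$ gives
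\begin{equation}
\label{eq:wr}
w_i(\lambda)\,r_i(\nu)=\frac{d+\nu_i-i}{n+1},\qquad\nu=\lambda+e_i .
\end{equation}

By Schur's lemma, the partial trace of $\Pi_{\lambda,i}$ over the test register is $w_i(\lambda)$ times the projector onto $\mathcal S_\lambda\otimes\mathcal Q_\lambda$. Hence, for $\nu=\lambda+e_i$,
\begin{align}
\Tr[\Pi_{\lambda,i}(\rho^{\otimes n}\otimes\I)]
&=f_\lambda s_\lambda(\alpha)\,w_i(\lambda)=f_\nu q_\nu\,r_i(\nu)\,\Phi_\lambda,\label{eq:null}\\
\Tr[\Pi_{\lambda,i}\,\rho^{\otimes(n+1)}]=f_\lambda s_\nu(\alpha)
&=f_\nu s_\nu(\alpha)\,r_i(\nu)=f_\lambda q_\lambda\,w_i(\lambda)\,\Phi_\nu.\label{eq:alt}
\end{align}

\subsection{Calibration-free optimal filters}

For a maximally mixed test input, Eq.~\eqref{eq:null} says that the row has law $w_i(\lambda)/d$ given $\lambda$. For the test input $\rho$, Eq.~\eqref{eq:alt} says that it has law $r_i(\nu)$ given $\nu$. Neither law depends on $\rho$. These are the two probes whose quantiles are estimated by sampling in~\cite{YMWL}, and here their quantiles are known in advance. Algorithm~\ref{alg} uses them.

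\begin{algorithm}[ht]
\caption{Row measurement}
\label{alg}
\begin{algorithmic}[1]
\Require $n$ copies of $\rho$ and one test input.
\State Measure $\{\Pi_{\lambda,i}\}$, obtaining $\lambda$ and a row $I$. Put $\nu=\lambda+e_I$.
\State Draw $\xi$ uniformly from $[0,1]$.
\State \Return $Z=\sum_{j<I}w_j(\lambda)+\xi\,w_I(\lambda)$ and $Y=\sum_{j<I}r_j(\nu)+\xi\,r_I(\nu)$.
\end{algorithmic}
\end{algorithm}

For real $K\in[0,d]$, let $E_K$ be the scorer that accepts when $Z\le K$. For $\vartheta\in[0,1]$, let $E^{\rm var}_\vartheta$ be the scorer that accepts when $Y\le\vartheta$. Both commute with $U^{\otimes(n+1)}$, so their performance does not depend on the eigenbasis of $\rho$.

\begin{theorem}[Exact calibration and uniform optimality]
\label{thm:opt}
For all $n$ and $d$, the following hold.
\begin{enumerate}[label=\roman*.]
\item $\Tr M_{E_K}(\rho)=K$ for every $\rho$. Every $n$-copy scorer $E$ with this property satisfies $v_E(\alpha)\le v_{E_K}(\alpha)$ for every spectrum $\alpha$.
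\item $\Tr[\rho M_{E^{\rm var}_\vartheta}(\rho)]=\vartheta$ for every $\rho$. Every $n$-copy scorer $E$ with this property satisfies $t_E(\alpha)\ge t_{E^{\rm var}_\vartheta}(\alpha)$ for every spectrum $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
The summands in Eq.~\eqref{eq:pieri} are pairwise inequivalent irreducible representations of $S_n\times U(d)$. Hence $\bar E=\sum_{\lambda,i}\varphi_{\lambda,i}\Pi_{\lambda,i}$ with $\varphi_{\lambda,i}\in[0,1]$.

For the first item, group Eqs.~\eqref{eq:null} and~\eqref{eq:alt} by $\lambda$:
\[
t_E(\alpha)=\sum_\lambda f_\lambda s_\lambda(\alpha)\sum_i\varphi_{\lambda,i}w_i(\lambda),\qquad
v_E(\alpha)=\sum_\lambda f_\lambda q_\lambda\sum_i\varphi_{\lambda,i}w_i(\lambda)\,\Phi_{\lambda+e_i}.
\]
We have $\sum_\lambda f_\lambda s_\lambda(\alpha)=1$. The Schur polynomials of degree $n$ are linearly independent, and by symmetry and homogeneity they remain so on the set of spectra. Thus $t_E\equiv K$ if and only if
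\begin{equation}
\label{eq:neyman}
\sum_i\varphi_{\lambda,i}w_i(\lambda)=K\qquad\text{for every }\lambda .
\end{equation}
The problem now separates over $\lambda$. One distributes a total mass $K$ among rows with capacities $w_i(\lambda)$, and a unit of mass in row $i$ earns $\Phi_{\lambda+e_i}$. By Eq.~\eqref{eq:sra}, these values are nonincreasing in $i$ for every $\alpha$. It is therefore optimal to fill the rows in the order $1,2,\dots$ until the mass is exhausted. This is the rule $Z\le K$.

For the second item, group by $\nu$ instead:
\[
v_E(\alpha)=\sum_\nu f_\nu s_\nu(\alpha)\sum_i\varphi_{\nu-e_i,i}\,r_i(\nu),\qquad
t_E(\alpha)=\sum_\nu f_\nu q_\nu\sum_i\varphi_{\nu-e_i,i}\,r_i(\nu)\,\Phi_{\nu-e_i}.
\]
As before, $v_E\equiv\vartheta$ if and only if $\sum_i\varphi_{\nu-e_i,i}\,r_i(\nu)=\vartheta$ for every $\nu$. A unit of mass in row $i$ now costs $\Phi_{\nu-e_i}$, which is nondecreasing in $i$ by Eq.~\eqref{eq:sra}. Filling the rows in order minimizes the cost, and this is the rule $Y\le\vartheta$.
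\end{proof}

The passage to Eq.~\eqref{eq:neyman} is the classical argument for similar tests with Neyman structure~\cite[Ch.~4]{LR05}. The second rule is analogous to a smoothed conformal predictor~\cite{VGS05}, with $\nu$ in the role of the unordered sample.

\begin{remark}
The events $j-1<Z\le j$, for $j=1,\dots,d$, induce positive operators of trace exactly one that sum to $\I$. They are a finite-copy counterpart of the soft components $D_{T,j}$ of~\cite{YMWL}. Weak Schur sampling to error $\delta$ takes $\mathrm{poly}(n,\log d,\log(1/\delta))$ gates~\cite[Ch.~8]{Harrow05}. The at most $n+1$ nonzero weights of each kind are computed from the hook-length formula and Eq.~\eqref{eq:wr}.
\end{remark}

From now on, probabilities refer to the test input $\rho$, and we abbreviate $v_n(K)=v_{E_K}(\alpha)$. Let
\[
p_i\coloneqq\Pr(I=i\mid\lambda)=\frac{s_{\lambda+e_i}(\alpha)}{s_\lambda(\alpha)},\qquad
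F_\lambda(z)\coloneqq\Pr(Z\le z\mid\lambda),
\]
so that $v_n(K)=\E F_\lambda(K)$. The function $F_\lambda$ is piecewise linear on $[0,d]$, with successive slopes $p_i/w_i=\Phi_{\lambda+e_i}/\Phi_\lambda$. It is therefore nondecreasing and concave, and the filling argument above gives
\begin{equation}
\label{eq:knap}
\sum_i\varphi_ip_i\le F_\lambda\Bigl(\sum_i\varphi_iw_i\Bigr)\qquad\text{for all }\varphi\in[0,1]^d.
\end{equation}
We also use the inequality
\begin{equation}
\label{eq:major}
F_\lambda(w_{\le m})=p_{\le m}\ge\alpha_{\le m},
\end{equation}
established in the proof of~\cite[Proposition~2.1]{OW16}. There the probabilities $\alpha_1,\dots,\alpha_m$ are assigned to the $m$ largest letters, whose row insertion always ends in the first $m$ rows.

\subsection{Scoring by eigenvector recovery}

Keyl's measurement~\cite{Keyl06} performs weak Schur sampling and then applies to $\mathcal Q_\lambda$ the covariant POVM generated by the highest-weight vector. Its outcome is a unitary whose columns $\hat u_1,\dots,\hat u_d$ estimate the eigenvectors. \emph{Keyl's scorer} of rank $m$ projects the test input onto the span of $\hat u_1,\dots,\hat u_m$. It is a recovery scorer of trace exactly $m$. Its retained variance $\hat v_n(m)$ depends only on $\alpha$, is nondecreasing in $m$, and is at most $\alpha_{\le m}$.

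O'Donnell and Wright~\cite[Lemma~4.4 and Corollary~4.7]{OW16} prove that
\[
\E\Bigl[\sum_{i\le m}\bra{\hat u_i}\rho\ket{\hat u_i}\Bigm|\lambda\Bigr]
=\sum_{i\le m}\frac{\Phi_{\lambda+e_i}}{\Phi_\lambda}\prod_{j\le m,\,j\ne i}\Bigl(1+\frac1{x_i-x_j}\Bigr),
\qquad
\E\bigl[\bra{\hat u_i}\rho\ket{\hat u_i}\bigm|\lambda\bigr]\ge\frac{\Phi_{\lambda+e_i}}{\Phi_\lambda}.
\]
We have evaluated their coefficients by Weyl's formula, and we use the second statement only when $\lambda+e_i$ is a partition. Since $\Phi_{\lambda+e_i}/\Phi_\lambda=p_i/w_i$, these statements give
\begin{equation}
\label{eq:keyl}
\hat v_n(m)=\E\sum_{i\le m}p_i\prod_{j>m}\Bigl(1+\frac1{x_i-x_j}\Bigr)^{-1}
\ \ge\ \E\bigl[\mathbf 1_{I\le m}\,w_I^{-1}\bigr].
\end{equation}

\begin{corollary}[No gain at trace one]
\label{cor:one}
For every $n$, $d$ and $\alpha$, we have $v_n(1)=\hat v_n(1)$. Thus no scorer whose filter always has trace one has a larger $v_E(\alpha)$ than Keyl's scorer of rank one.
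\end{corollary}

\begin{proof}
Eq.~\eqref{eq:weights} gives $w_1\ge1$, so $v_n(1)=\E[p_1/w_1]$. This equals $\hat v_n(1)$ by Eq.~\eqref{eq:keyl}. Now apply Theorem~\ref{thm:opt}.
\end{proof}

\subsection{Worst-case copy complexity}

Accepting all of the first $m$ rows retains variance at least $\alpha_{\le m}$, but it spends $w_i$ units of trace on row $i$. The next proof shows that $w_I$ is close to one on these rows, and then caps the amount spent on each of them.

\begin{proposition}[Gap-free retained variance]
\label{prop:upper}
For integers $1\le m\le K\le d$, put
\[
\Delta_m\coloneqq\frac{md}{n+1}+2m\sqrt{\frac{\alpha_{>m}}{n+1}} .
\]
Then
\begin{equation}
\hat v_n(K)\ge\alpha_{\le m}-\Delta_m,\qquad
v_n(K)\ge\alpha_{\le m}-\min\Bigl\{1,\frac{5m}{4K}\Bigr\}\Delta_m .
\end{equation}
\end{proposition}

\begin{proof}
Given $\nu$, the row $I$ has law $r_i(\nu)$. Eq.~\eqref{eq:wr} and Proposition~\ref{prop:rows} therefore give
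\begin{equation}
\label{eq:moment}
\E[\mathbf 1_{I\le m}\,w_I]=\E\sum_{i\le m}r_i(\nu)\,w_i(\nu-e_i)\le\frac{md+\E\,\nu_{\le m}}{n+1}\le\alpha_{\le m}+\Delta_m .
\end{equation}
By Eq.~\eqref{eq:major}, $\Pr(I\le m)\ge\alpha_{\le m}$. Using Eq.~\eqref{eq:keyl} and $w^{-1}\ge2-w$, we obtain
\[
\hat v_n(K)\ge\hat v_n(m)\ge2\alpha_{\le m}-(\alpha_{\le m}+\Delta_m)=\alpha_{\le m}-\Delta_m .
\]
Theorem~\ref{thm:opt} gives $v_n(K)\ge\hat v_n(K)$. It remains to treat $\kappa\coloneqq K/m>5/4$.

By Eq.~\eqref{eq:keyl}, $\E[\mathbf 1_{I\le m}w_I^{-1}]\le\hat v_n(m)\le\alpha_{\le m}$. Together with Eq.~\eqref{eq:moment}, this yields
\begin{equation}
\label{eq:chi}
\E\Bigl[\mathbf 1_{I\le m}\frac{(w_I-1)^2}{w_I}\Bigr]
=\E\bigl[\mathbf 1_{I\le m}(w_I-2+w_I^{-1})\bigr]\le\Delta_m .
\end{equation}
Apply Eq.~\eqref{eq:knap} with $\varphi_i=\min\{1,\kappa/w_i\}$ for $i\le m$ and $\varphi_i=0$ otherwise. Since $\sum_i\varphi_iw_i\le K$,
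\[
v_n(K)\ge\Pr(I\le m)-\E\Bigl[\mathbf 1_{I\le m}\frac{(w_I-\kappa)_+}{w_I}\Bigr]
\ge\alpha_{\le m}-\frac{\Delta_m}{4(\kappa-1)} .
\]
The last step uses $(w-1)^2\ge4(\kappa-1)(w-\kappa)$ and Eq.~\eqref{eq:chi}. Finally, $\kappa>5/4$ implies $\kappa-1\ge\kappa/5$.
\end{proof}

\begin{theorem}[Copy complexity with and without recovery]
\label{thm:complexity}
Let $0<\epsilon\le1/24$, and let $k,K$ be integers with $2\le k\le K\le d/2$ or $k=K=1$. Then
\begin{equation}
n_{\rm joint}\asymp\frac{k^2d}{\epsilon\,\min\{K,\;K-k+\epsilon d\}},\qquad
n_{\rm rec}\asymp\frac{k^2d}{\epsilon\,\min\{k,\;K-k+\epsilon d\}},
\end{equation}
where $a\asymp b$ means $b/2304\le a\le30\,b$. In particular, $n_{\rm rec}/n_{\rm joint}=\Theta(K/k)$. The upper bounds are attained by $E_K$ and by Keyl's scorer. The lower bounds hold even if the spectrum is known in advance.
\end{theorem}

\begin{proof}
Put $s=K-k$.

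\emph{Upper bounds.} Let $G$ denote the minimum in the denominator for the model under consideration, and take $n=\lfloor30k^2d/(\epsilon G)\rfloor$. Then $n'\coloneqq n+1\ge30k^2d/(\epsilon G)$. Let $c\le1$ be the coefficient of $\Delta_m$ in Proposition~\ref{prop:upper} for that model.

Suppose that $s<\epsilon d$, and take $m=k$. Then $G\le2\epsilon d$, so $n'\ge15k^2/\epsilon^2$. In both models $c\le5k/(4G)$. The loss is at most
\[
\frac{5k^2d}{4Gn'}+\frac{2k}{\sqrt{n'}}\le\frac\epsilon{24}+\frac{2\epsilon}{\sqrt{15}}<\epsilon .
\]

Suppose that $s\ge\epsilon d$. Take $h=\min\{s,k\}\ge1$ and $m=k+h\le\min\{K,2k\}$. Since $\alpha_{\le m}-\alpha_{\le k}\ge h\alpha_m\ge h\alpha_{>m}/d$, the loss is at most
\[
\frac{cmd}{n'}+2cm\sqrt{\frac{\alpha_{>m}}{n'}}-\frac{h\alpha_{>m}}d
\le\frac{cmd}{n'}+\frac{c^2m^2d}{hn'}\le\frac{6ck^2d}{hn'} .
\]
For Keyl's scorer, $G\le2h$, so this is at most $12k^2d/(Gn')\le\epsilon$. For $E_K$ we have $c/h\le5/(2s)$. This is clear if $h=s$, and otherwise $h=k$ and $c\le5k/(2K)$. Since $G\le2s$, the loss is at most $30k^2d/(Gn')\le\epsilon$.

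\emph{Lower bounds for $k\ge2$.} Put
\[
b=\frac{\epsilon}{2(s+\epsilon d)},\qquad\theta=\frac{6\epsilon}{k-1}\le\frac{12\epsilon}k,
\]
and consider the spectrum
\[
\alpha_1=b+(1-bd-6\epsilon),\qquad\alpha_2=\dots=\alpha_k=b+\theta,\qquad\alpha_{k+1}=\dots=\alpha_d=b .
\]
It sums to one. It is sorted because $bd\le1/2$ gives $\alpha_1-b\ge1/2-6\epsilon\ge6\epsilon\ge\theta$. If $E$ satisfies Eq.~\eqref{eq:task} on the states with this spectrum, then Eq.~\eqref{eq:dual} with $\mu=b$ gives
\[
6\epsilon(1-m_1)+6\epsilon(1-m_k)\le\epsilon+bs\le\frac{3\epsilon}2 .
\]
Thus $m_1,\dots,m_k\ge3/4>K/d$. The remaining occupations are equal and $\sum_im_i\le K$, so $m_d\le K/d\le1/2$. In particular, $m_k-m_d\ge1/4$.

Apply Eq.~\eqref{eq:soft} first with $i=d$, keeping the terms $2\le j\le k$, and then with $i=k$, keeping the terms $j>k$:
\[
\frac{k-1}{16\,\theta}\le\frac{nK}d,\qquad\frac{(d-k)b}{16\,\theta^2}\le\frac n4 .
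\]
Since $k-1\ge k/2$ and $d-k\ge d/2$, these give
\[
n\ge\frac{k^2d}{384\,\epsilon K},\qquad n\ge\frac{k^2d}{2304\,\epsilon(s+\epsilon d)} .
\]
For a recovery scorer, Eq.~\eqref{eq:softrec} with $i=k$ also gives $(d-k)/(16\theta)\le n/4$, and hence $n\ge kd/(96\epsilon)$.

\emph{Lower bounds for $k=K=1$.} Both claimed orders equal $\max\{d/\epsilon,\epsilon^{-2}\}$. For a pure state, $m_1\ge1-\epsilon$ and $m_d\le\epsilon/(d-1)$. Eq.~\eqref{eq:soft} with $i=d$ gives $n\ge(1-2\epsilon)^2(d-1)/\epsilon\ge d/(3\epsilon)$. For $\alpha=(b+4\epsilon,b,\dots,b)$ with $b=(1-4\epsilon)/d$, Eq.~\eqref{eq:dual} with $\mu=b$ gives $m_1\ge3/4$, so $m_d\le1/4$. Eq.~\eqref{eq:soft} with $i=1$ gives $n\ge(d-1)b/(16\epsilon^2)\ge1/(40\epsilon^2)$.

Finally, the ratio of the two minima lies in $[1,2]$ if $K\le2k$, and in $[K/(2k),K/k]$ if $K\ge2k$.
\end{proof}

\begin{corollary}[Task-dependent copy complexity]
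In the range of Theorem~\ref{thm:complexity}, the following hold.
\begin{enumerate}[label=\roman*.]
\item \textbf{Exact rank.} If $K=k$, both complexities are $\Theta(kd/\epsilon+k^2/\epsilon^2)$.
\item \textbf{Spare trace.} If $K\ge2k$, then $n_{\rm joint}=\Theta(k^2d/(K\epsilon))$ and $n_{\rm rec}=\Theta(kd/\epsilon)$.
\item \textbf{Fractional rank.} If $K=\gamma d\ge2k$, then $n_{\rm joint}=\Theta(k^2/(\gamma\epsilon))$, independently of $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Substitute into Theorem~\ref{thm:complexity}, using $K-k\ge K/2\ge k$ in the last two items.
\end{proof}

\subsection{Sharp loss at a fixed spectrum}

At $K=k$ the two worst-case rates agree, but the losses on individual spectra differ.

\begin{theorem}[Sharp constants]
\label{thm:sharp}
Fix $1\le k<d$ and a spectrum with $\alpha_k>\alpha_{k+1}$. Other eigenvalues may coincide or vanish. Then
\begin{align}
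\lim_{n\to\infty}n\bigl(\alpha_{\le k}-v_n(k)\bigr)&=A_{\rm joint}\coloneqq\sum_{i\le k<j}\frac{\alpha_k}{\alpha_i-\alpha_j},\\
\lim_{n\to\infty}n\bigl(\alpha_{\le k}-\hat v_n(k)\bigr)&=A_{\rm rec}\coloneqq\sum_{i\le k<j}\frac{\alpha_i}{\alpha_i-\alpha_j}.
\end{align}
Every sequence of $n$-copy scorers with $t_E(\alpha)\le k$ has $\liminf n(\alpha_{\le k}-v_E(\alpha))\ge A_{\rm joint}$. For recovery scorers the same holds with $A_{\rm rec}$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} We may assume that the lower limit is finite and pass to a subsequence attaining it. The loss then tends to zero. Eq.~\eqref{eq:dual} with $\mu=(\alpha_k+\alpha_{k+1})/2$ shows that $m_i\to1$ for $i\le k$ and $m_j\to0$ for $j>k$. For such $i$ and $j$, Eq.~\eqref{eq:soft} gives
\begin{equation}
\label{eq:tails}
n(1-m_i)\ge\sum_{l>k}\frac{\alpha_l}{(\alpha_i-\alpha_l)^2}-o(1),\qquad
n\,m_j\ge\sum_{l\le k}\frac{\alpha_l}{(\alpha_l-\alpha_j)^2}-o(1).
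\end{equation}
Insert these into Eq.~\eqref{eq:dual} with $\mu=\alpha_k$. Each pair $i\le k<j$ contributes
\[
\frac{(\alpha_i-\alpha_k)\alpha_j+(\alpha_k-\alpha_j)\alpha_i}{(\alpha_i-\alpha_j)^2}=\frac{\alpha_k}{\alpha_i-\alpha_j}.
\]
For recovery scorers, Eq.~\eqref{eq:softrec} replaces the numerator in the first sum of Eq.~\eqref{eq:tails} by $\alpha_i$. The pair then contributes $\alpha_i/(\alpha_i-\alpha_j)$.

\emph{Upper bounds.} Call $\lambda$ typical if $\|\lambda/n-\alpha\|_1\le n^{-1/3}$. We use the standard bound $f_\lambda s_\lambda(\alpha)\le(n+1)^{d(d-1)/2}e^{-nD(\lambda/n\|\alpha)}$, where $D$ is the relative entropy~\cite{CM06}. With Pinsker's inequality, it shows that atypical shapes have total probability $o(1/n)$. All estimates below are uniform over typical $\lambda$.

Let $m$ satisfy $\alpha_m>\alpha_{m+1}$. Fix a circle with $\alpha_1,\dots,\alpha_m$ strictly inside and the other eigenvalues strictly outside. By Eq.~\eqref{eq:weights}, $w_i$ is the residue of $\prod_j(1+(z-x_j)^{-1})$ at $z=x_i$. Substituting $z=n\zeta$ and expanding the product to second order gives, for large $n$,
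\begin{equation}
\label{eq:contour}
w_{\le m}=\frac n{2\pi\mathrm i}\oint\prod_j\Bigl(1+\frac1{n(\zeta-x_j/n)}\Bigr)d\zeta
=m+\frac1n\sum_{i\le m<j}\frac1{\alpha_i-\alpha_j}+o(1/n).
\end{equation}
Here a second-order term integrates to zero unless exactly one of its two poles is enclosed.

Let $l<k$ be the number of eigenvalues larger than $\alpha_k$, with $w_{\le0}=\alpha_{\le0}=0$. By Eq.~\eqref{eq:contour}, $w_{\le l}<k<w_{\le k}$ for large $n$, and $w_{\le k}-w_{\le l}\to k-l$. Concavity of $F_\lambda$ and Eq.~\eqref{eq:major} at $l$ and $k$ give
\[
F_\lambda(k)\ge\alpha_{\le k}-\frac{w_{\le k}-k}{w_{\le k}-w_{\le l}}\,(k-l)\alpha_k=\alpha_{\le k}-\frac{A_{\rm joint}+o(1)}n .
\]
Averaging over $\lambda$ proves the first limit.

For Keyl's scorer, let $\gamma_i=\prod_{j>k}(1+(x_i-x_j)^{-1})^{-1}$ for $i\le k$. These numbers are positive and nonincreasing in $i$, and
\[
\gamma_i=1-\frac1n\sum_{j>k}\frac1{\alpha_i-\alpha_j}+o(1/n).
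\]
Summation by parts and Eq.~\eqref{eq:major} give $\sum_{i\le k}p_i\gamma_i\ge\sum_{i\le k}\alpha_i\gamma_i=\alpha_{\le k}-(A_{\rm rec}+o(1))/n$. Eq.~\eqref{eq:keyl} now proves the second limit.
\end{proof}

Since $\alpha_i/(\alpha_i-\alpha_j)\le\alpha_k/(\alpha_k-\alpha_j)$ for $i\le k<j$, we always have
\[
A_{\rm joint}\le A_{\rm rec}\le k\,A_{\rm joint},
\]
and the constants coincide exactly when $\alpha_1=\alpha_k$. For a state of rank $k$, $A_{\rm rec}=k(d-k)$ and $A_{\rm joint}=(d-k)\sum_{i\le k}\alpha_k/\alpha_i$. The latter is below $2(d-k)$ if each eigenvalue is at most half of the preceding one, and the ratio tends to $k$ as $\alpha_k/\alpha_{k-1}\to0$.

\begin{remark}[Tails of the optimal filter]
For $E_k$ the lower bound is attained, and each $m_j$ with $j>k$ enters it with the positive coefficient $\alpha_k-\alpha_j$. Hence $n\,m_j\to\sum_{i\le k}\alpha_i/(\alpha_i-\alpha_j)^2$. The occupations outside the principal subspace thus decay as inverse squares of spectral distances, whereas Fermi--Dirac occupations decay exponentially.
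\end{remark}

\section{Comparison with Existing PCA Methods}
\label{sec:comparison}

Table~\ref{tab} lists worst-case costs for retaining variance $\alpha_{\le k}-O(\epsilon)$. The first two rows concern algorithms that output a full rank-$k$ approximation of $\rho$, which is more than our task requires.

\begin{table}[ht]
\centering
\small
\begin{tabular}{m{4.6cm}m{1.3cm}m{5cm}m{2.8cm}}
\hline
Algorithm & Trace & Copies & Comment\\
\hline
Trace-distance or Bures PCA~\cite{OW16,PSTW26} & $k$ & $O(kd/\epsilon^2)$ & Classical output\\
Hellinger PCA~\cite{OW17} & $k$ & $\widetilde O(kd/\epsilon+k^2/\epsilon^2)$ & Classical output\\
Fermi--Dirac filter~\cite{YMWL} & $k+\eta$ & $\widetilde O(k^2\epsilon^{-2}\max\{1/\epsilon,d/\eta\})$ per shot & Needs calibration\\
\textbf{This work}, either model & $k$ & $\Theta(kd/\epsilon+k^2/\epsilon^2)$ & Exact trace\\
\textbf{This work}, with recovery & $K\ge2k$ & $\Theta(kd/\epsilon)$ & Exact trace\\
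\textbf{This work}, row measurement & $K\ge2k$ & $\Theta(k^2d/(K\epsilon))$ & Exact trace\\
\hline
\end{tabular}
\caption{Copy costs for $2\le k\le K\le d/2$. The notation $\widetilde O$ omits logarithmic factors. The third row is our conversion of the bounds in~\cite{YMWL}, explained in the text.}
\label{tab}
\end{table}

\paragraph{PCA by tomography.}
The closest technical work is that of O'Donnell and Wright~\cite{OW16,OW17}. They analyzed the growth of the Young diagram, computed the moments of Keyl's measurement, and already used monotonicity of normalized Schur polynomials for that purpose. Their Hellinger bound~\cite[Theorem~1.19]{OW17} has the form of $\Delta_k$ with an additional factor $\min\{k,\ln n\}$. Our bound on $\hat v_n$ removes this factor for retained variance and is a short step from their lemmas. Pelecanos, Spilecki, Tang and Wright~\cite[Theorem~1.6]{PSTW26} obtain Bures error $\sqrt{\alpha_{>k}}+O(\sqrt{kd/n})$. These PCA guarantees are upper bounds within the recovery model. For $K\gg k$, the row measurement outperforms every algorithm in that model.

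\paragraph{Coherent protocols.}
Lloyd, Mohseni and Rebentrost~\cite{LMR14} introduced PCA by density matrix exponentiation, on which the circuit of~\cite{YMWL} builds. That circuit uses $O(T^{-2}\varepsilon_{\rm sim}^{-1})$ states per shot at temperature $T$ and fixed control width. Its sufficient temperature is of order $\epsilon/(k\log(ed/k))$. Guaranteeing trace error $\eta$ and variance error $\epsilon$ from the simulation error calls for $\varepsilon_{\rm sim}\le\min\{\epsilon,\eta/d\}$. This gives the third row of Table~\ref{tab}. At trace $K=k+\eta$, Theorem~\ref{thm:complexity} needs only $O(k^2d/(\epsilon\eta))$ copies and no calibration shots.

Programmable measurements have been optimized for projection onto an unknown pure state~\cite{FDF02,CDMKJ18} and for discrimination of unknown mixed qubit states~\cite{SBCM10}. For pure $\rho$, the row measurement reduces to the symmetric-subspace test studied in~\cite{CDMKJ18}. Li, Theil, Harrow and Chuang~\cite{LTHC26a,LTHC26b} separate coherent from measure-first protocols for purity amplification and density matrix exponentiation. They also find the optimal asymptotic infidelity for estimating one nondegenerate eigenvector, which for the top eigenvector agrees with the bound on $1-m_1$ from Eq.~\eqref{eq:softrec}. In those two tasks the coherent cost is independent of $d$. A trace budget changes this conclusion, and the separation is then governed by $K/k$.

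\paragraph{Contribution of this work.}
To our knowledge, the exact optimizers of Theorem~\ref{thm:opt}, the inequalities of Theorem~\ref{thm:soft}, the matching bounds of Theorem~\ref{thm:complexity}, and the comparison in Theorem~\ref{thm:sharp} are new.

\section{Discussion and Outlook}
\label{sec:discussion}

The value of skipping eigenvector recovery depends on how strictly the trace is prescribed. If the filter must have the trace of the projector it replaces, its worst-case copy cost is of the same order as that of learning a good subspace. If a fixed fraction of random inputs may be accepted, a joint measurement removes the dimension from the cost, and recovery cannot. The emphasis on normalized targets in~\cite{YMWL} thus reflects a constraint on all copy-based protocols. Since our lower bounds allow the spectrum to be known, better threshold calibration cannot avoid it.

Our model concerns one test input. The row measurement disturbs the copies, while a recovered subspace can be reused indefinitely. The lower bounds concern copies of states, including the data-loading states of Appendix~\ref{app:data}. They do not apply to algorithms that query a block encoding and its inverse~\cite{GSLW19}.

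Some cases remain open. We have not determined the worst-case complexity for $K>d/2$ or for $k=1<K$. The exact optimality in Theorem~\ref{thm:opt} uses equality constraints. Under the inequality $\Tr M\le K$, we prove optimality up to constants, and to first order at $K=k$. We have also not determined how fast the trace of $E^{\rm var}_\vartheta$ approaches the minimum attainable when $\rho$ is known.

\appendix

\section{Expected Length of the Leading Rows}
\label{app:rows}

Write $\E_\alpha$ for the expectation over $\nu\vdash n'$ with law $f_\nu s_\nu(\alpha)$. We use two results for sorted probability vectors. First, if $\beta$ majorizes $\alpha$, then $\E_\alpha\nu_{\le m}\le\E_\beta\nu_{\le m}$~\cite[Theorem~1.11]{OW16}. Second, if $\beta_m>\beta_{m+1}$, then~\cite[Theorem~1.13]{OW17}
\begin{equation}
\label{eq:excess}
\E_\beta\,\nu_{\le m}\le n'\beta_{\le m}+\sum_{i\le m<j}\frac{\beta_j}{\beta_i-\beta_j}.
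\end{equation}
The idea of combining them by opening a gap is also from~\cite{OW17}.

\begin{proposition}
\label{prop:rows}
For every $\alpha$, $n'\ge1$ and $1\le m\le d$, we have $\E_\alpha\nu_{\le m}\le n'\alpha_{\le m}+2m\sqrt{n'\alpha_{>m}}$.
\end{proposition}

\begin{proof}
Put $\theta=\sqrt{\alpha_{>m}/n'}$. If $m\theta\ge\alpha_{>m}$, then $\nu_{\le m}\le n'\le n'\alpha_{\le m}+n'm\theta$, which suffices. Otherwise, set $\beta_i=\alpha_i+\theta$ for $i\le m$ and $\beta_j=(1-m\theta/\alpha_{>m})\alpha_j$ for $j>m$. This is a sorted probability vector that majorizes $\alpha$, and $\beta_m-\beta_{m+1}\ge\theta>0$. The two cited results give
\[
\E_\alpha\nu_{\le m}\le n'(\alpha_{\le m}+m\theta)+\frac{m\alpha_{>m}}\theta=n'\alpha_{\le m}+2m\sqrt{n'\alpha_{>m}} .\qedhere
\]
\end{proof}

\section{Lower Bounds for Data-Loading States}
\label{app:data}

For unit vectors $\phi_1,\dots,\phi_N\in\C^d$ with mean $\bar\phi$, put
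\[
\ket\Omega=\frac1{\sqrt N}\sum_{a=1}^N\ket a\ket{\phi_a},\qquad
C_\phi=\frac1N\sum_{a=1}^N\ketbra{\phi_a}-\ketbra{\bar\phi}.
\]
The rank-calibrated filter of~\cite{YMWL} is built from copies of $\ket\Omega$, since its mean-subtraction state differs from $\ket\Omega$ by a fixed unitary. For large data sets, the index register does not reduce the worst-case cost. The proof uses a random-phase calculation familiar from pseudorandom states~\cite{JLS18}.

\begin{proposition}
Fix $n,d,k,K,\epsilon$. Suppose that for infinitely many $N$ there is an effect $H_N$ on $n$ copies of $\ket\Omega$ and a test register with the following property. For every data set of size $N$, the induced filter $M_\phi$ has trace at most $K$, and $\Tr(C_\phi M_\phi)$ is at least the sum of the $k$ largest eigenvalues of $C_\phi$ minus $\epsilon$. Then $n\ge n_{\rm joint}(d,k,K,\epsilon)$.
\end{proposition}

\begin{proof}
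For $S=\{a_1<\dots<a_n\}\subseteq\{1,\dots,N\}$, define the isometry
\[
V_S(\psi_1\otimes\dots\otimes\psi_n)=\frac1{\sqrt{n!}}\sum_{\pi\in S_n}\bigotimes_{t=1}^n\ket{a_{\pi(t)}}\ket{\psi_{\pi(t)}} .
\]
Let $\mathcal N_N$ be the channel that applies $V_S$ for a uniformly random $S$. Then $E^{(N)}=(\mathcal N_N^\dagger\otimes\mathrm{id})(H_N)$ is an $n$-copy scorer. By compactness, a subsequence converges to a scorer $E$.

Given $\rho$, draw $\phi_a=e^{\mathrm i\theta_a}u_{j_a}$ independently, with $j_a\sim\alpha$ and an independent uniform phase $\theta_a$. By the law of large numbers, $\E\|C_\phi-\rho\|_1\to0$. The part of $\ket\Omega^{\otimes n}$ with distinct indices is
\[
\sqrt{\frac{n!}{N^n}}\sum_SV_S(\phi_{a_1}\otimes\dots\otimes\phi_{a_n}),
\]
and its squared norm $n!\binom Nn/N^n$ tends to one. In the expected outer product of this vector, terms with $S\ne S'$ vanish on averaging the phases. The term with $S=S'$ is $(n!/N^n)V_S\rho^{\otimes n}V_S^\dagger$. Therefore
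\[
\bigl\|\E\,\ketbra\Omega^{\otimes n}-\mathcal N_N(\rho^{\otimes n})\bigr\|_1\to0,
\]
and $\E M_\phi\to M_E(\rho)$ along the subsequence. Take expectations in the two assumed inequalities and pass to the limit, using $\|M_\phi\|\le1$ and continuity of the eigenvalues. This shows that $E$ satisfies Eq.~\eqref{eq:task} at $\rho$. Since $E$ does not depend on $\rho$, the claim follows.
\end{proof}

\end{document}
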